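# A Short Proof of the Convergence Rate of the Trimmed MSW Distance via Quantile Confinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Marginally-augmented Sliced Wasserstein (MSW) distance underlies the Adaptive Bayesian Inference (ABI) method of Lu and Wong (2025), whose main result is a finite-sample convergence rate for its trimmed version. Their proof handles the coordinate marginals by uniform empirical-process bounds and imports a separate theorem for the sliced term. We obtain both terms from one elementary estimate. Trimming confines the relevant quantiles to a deterministic interval, on which the error is controlled by an average of binomial fluctuations. The only concentration result we cite is the bounded differences inequality. The argument recovers the full theorem with explicit constants and improves its dependence on the confidence level from polynomial to logarithmic. We also prove directly that the oracle ABI posterior converges to the true posterior.

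**Keywords:** approximate Bayesian computation; sliced Wasserstein distance; trimming; empirical measure; bounded differences

## 1 Introduction

Likelihood-free methods retain a simulated parameter when its synthetic data resemble the observations. Lu and Wong (2025) measure this resemblance between the induced posteriors. Their MSW distance combines one-dimensional Wasserstein distances along the coordinate axes with an average over all directions. Their main result (Theorem 3.4) states that the trimmed distance of order $p$ is estimated from $m$ samples at the rate $m^{-1/(2p)}$ in every dimension.

The original proof has two separate halves. Along each axis, it integrates the error of the empirical distribution function between endpoints that depend on the sample. It controls these endpoints by a quantile deviation lemma, and the integrand by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. The union bound over the axes does not extend to the sphere, so the second half invokes Proposition 1(ii) of Manole et al. (2022), which is itself the rate theorem for the trimmed sliced distance.

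**Contributions.** First, we prove the theorem without the quantile deviation lemma, the DKW inequality or the imported rate. Two observations make this possible. Once the interval of integration is deterministic, the pointwise variance of the empirical distribution function suffices, and averaging over directions costs nothing. Moreover, a single binomial count, the number of observations outside a ball, supplies such an interval for all directions at once.

Second, the same argument gives a sharper bound, as well as a version that involves neither moments nor the dimension. Third, we give a self-contained proof of the other principal guarantee of Lu and Wong, the convergence of the ABI posterior (their Theorem 3.5).

**Notation.** Throughout, $p\in[1,\infty)$, $\lambda\in(0,1)$, and $\|\cdot\|$ is the Euclidean norm. The set $\mathcal P_p$ consists of the probability measures with finite $p$-th moment. A law $\gamma$ on $\mathbb R$ has distribution function $F_\gamma$ and quantile function $F_\gamma^{-1}$, related by

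$$
F_\gamma^{-1}(\tau)\le t\iff \tau\le F_\gamma(t),\qquad 0<\tau<1. \tag{1.1}
$$

If $Z\sim\mu$ on $\mathbb R^d$ and $\varphi\in\mathbb S^{d-1}$, then $\mu_\varphi$ is the law of $\varphi^\top Z$, and $\mu_j=\mu_{e_j}$. We write $\sigma$ and $\rho_0$ for the uniform probability measures on $\mathbb S^{d-1}$ and on $\{e_1,\dots,e_d\}$. The empirical measure of $m$ independent draws from $\mu$ is $\widehat\mu_m$.

### 1.1 The Trimmed MSW Distance

For $\delta\in[0,1/2)$, laws $\alpha,\beta$ on $\mathbb R$, and a probability measure $\rho$ on $\mathbb S^{d-1}$, put

$$
W_{p,\delta}^p(\alpha,\beta)=\frac1{1-2\delta}\int_\delta^{1-\delta}\big|F_\alpha^{-1}(\tau)-F_\beta^{-1}(\tau)\big|^p\,d\tau,
\qquad
SW_{p,\delta}^p(\mu,\nu;\rho)=\int W_{p,\delta}^p(\mu_\varphi,\nu_\varphi)\,d\rho(\varphi).
$$

The distance of Lu and Wong is

$$
\mathsf{MSW}_{p,\delta}(\mu,\nu)=\frac\lambda d\sum_{j=1}^d W_{p,\delta}(\mu_j,\nu_j)+(1-\lambda)\,SW_{p,\delta}(\mu,\nu;\sigma).
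$$

We drop the subscript $\delta$ when it is zero. Each term is an $L^p$ distance between quantile functions, so the triangle inequality holds. By Jensen's inequality,

$$
\mathsf{MSW}_{p,\delta}(\mu,\nu)\le\lambda\,SW_{p,\delta}(\mu,\nu;\rho_0)+(1-\lambda)\,SW_{p,\delta}(\mu,\nu;\sigma). \tag{1.2}
$$

### 1.2 The Bounded Differences Inequality

Let $G$ be a measurable function of $m$ independent random variables, and suppose that changing any one of them changes $G$ by at most $1/m$. Then (McDiarmid, 1989)

$$
\mathbb P(G\ge\mathbb EG+u)\le e^{-2mu^2},\qquad u>0. \tag{1.3}
$$

When $G$ is an empirical frequency, this is Hoeffding's inequality.

### 1.3 Article Structure and Related Literature

**Related Works.** The closest works are Lu and Wong (2025), which contains the only earlier proof of the theorem known to us, and Manole et al. (2022), which introduced the trimmed sliced distance and established its rate in expectation. Both bound trimmed quantiles through moments. Our treatment of the axes retains Lu and Wong's use of the Markov and Hoeffding inequalities at the trimming levels.

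The individual tools are classical. Exchanging quantile functions for distribution functions and then using the binomial variance is standard in one dimension (Bobkov and Ledoux, 2019), and the exchange also appears in Lu and Wong's proof. For bounded supports, bounded differences were applied to Wasserstein costs by Weed and Bach (2019), and to sliced costs by Ohana et al. (2023) and Tran and Schreuder (2025). Reduction to a ball is familiar from Bolley et al. (2007); under trimming, it leaves no truncation error. Our contribution is to arrange these tools so that one estimate covers both terms.

For posterior convergence, we borrow the use of Fourier inversion in polar coordinates from Bonnotte (2013, Chapter 5). This avoids any appeal to the topological results of Nadjahi et al. (2019) or Bayraktar and Guo (2021).

**Organization of the Paper.** Section 2 introduces confinement and the basic estimate. Section 3 states the theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

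## 2 Quantile Confinement

Fix a trimming level $\delta\in(0,1/2)$ and a failure probability $\bar\delta\in(0,1)$, and set

$$
\kappa=\left(\frac{\sqrt{\log(16/\bar\delta)}}{1-2\delta}\right)^{1/p}.
$$

**Definition 2.1 (Confinement).** For $r>0$, a law $\gamma$ on $\mathbb R$ is *$r$-confined* if each of the half-lines $(-\infty,-r)$ and $(r,\infty)$ has $\gamma$-mass less than $\delta$.

By (1.1), an $r$-confined law satisfies $|F_\gamma^{-1}(\tau)|\le r$ for every $\tau\in[\delta,1-\delta]$.

**Lemma 2.1 (Error under Confinement).** *Fix $r>0$ and probability measures $\mu$ on $\mathbb R^d$ and $\rho$ on $\mathbb S^{d-1}$. Outside an event of probability at most $\bar\delta/8$, the following implication holds: if $\mu_\varphi$ and $(\widehat\mu_m)_\varphi$ are $r$-confined for every $\varphi$ in the support of $\rho$, then*

$$
SW_{p,\delta}(\widehat\mu_m,\mu;\rho)\le 2r\kappa\, m^{-1/(2p)}.
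$$

In view of (1.2), it remains only to verify confinement for $\rho=\rho_0$ and for $\rho=\sigma$.

## 3 Theoretical Analysis

### 3.1 Statistical Properties of the MSW Distance

**Assumptions.** Let $\mu,\nu\in\mathcal P_{\max\{p,2\}}(\mathbb R^d)$, and choose finite constants $M_{\mu,p}>\mathbb E_\mu\|Z\|^p$ and $M_{\nu,p}>\mathbb E_\nu\|Z\|^p$. Suppose that

$$
\min\{m,m'\}>\frac{\log(32d/\bar\delta)}{2\delta^2}. \tag{3.1}
$$

Lu and Wong also require $\min\{m,m'\}>2(p+2)/\delta$, which we do not need.

**Notation.** For $k\in\{m,m'\}$, let $h_k=\sqrt{\log(32d/\bar\delta)/(2k)}$. For a law $\gamma$ on $\mathbb R$ and $\tau\in\{\delta,1-\delta\}$, let $\varepsilon=\varepsilon_{k,\tau}(\gamma)>0$ be any number such that

$$
F_\gamma\big(F_\gamma^{-1}(\tau)-\varepsilon\big)\le\tau-h_k,
\qquad
F_\gamma\big(F_\gamma^{-1}(\tau)+\varepsilon\big)\ge\tau+h_k. \tag{3.2}
$$

Such a number exists because $h_k<\delta$. Condition (3.2) is Lu and Wong's condition $2\exp(-2k\,\psi_{\tau,\varepsilon}(\gamma)^2)\le\bar\delta/(16d)$ with their function $\psi$ written out. Their radius is

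$$
R_{\max}=2\max_{1\le j\le d}\ \max_{\tau\in\{\delta,1-\delta\}}\ \max\Big\{(M_{\mu,p}/\delta)^{1/p}+\varepsilon_{m,\tau}(\mu_j),\ (M_{\nu,p}/\delta)^{1/p}+\varepsilon_{m',\tau}(\nu_j)\Big\}.
$$

Finally, put

$$
s^2=\max\{\mathbb E_\mu\|Z\|^2,\ \mathbb E_\nu\|Z\|^2\},\qquad a_{m,m'}=m^{-1/(2p)}+(m')^{-1/(2p)},
$$

and denote the estimation error by

$$
\Delta=\big|\mathsf{MSW}_{p,\delta}(\widehat\mu_m,\widehat\nu_{m'})-\mathsf{MSW}_{p,\delta}(\mu,\nu)\big|.
$$

**Theorem 3.1 (Convergence Rate).** *Under these assumptions, with probability at least $1-\bar\delta$,*

$$
\Delta\le\kappa\left\{\lambda R_{\max}+\frac{6(1-\lambda)s}{\sqrt\delta}\right\}a_{m,m'}. \tag{3.3}
$$

*In particular, on the same event and with $C_p=6$,*

$$
\Delta\le\left\{2\lambda R_{\max}\left(\frac p{1-2\delta}\sqrt{\log(16d/\bar\delta)}\right)^{1/p}+\frac{2(1-\lambda)C_p\,s}{\sqrt\delta\,(1-2\delta)^{1/p}\,\bar\delta}\right\}a_{m,m'}. \tag{3.4}
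$$

**Remark 3.1.** Inequality (3.4) is Theorem 3.4 of Lu and Wong (2025), where $C_p$ is unspecified. For $p=1$ and $m=m'$, it gives the parametric rate $m^{-1/2}$.

The moments and the numbers $\varepsilon_{k,\tau}$ serve only to match the original constants. Without them, the result reads as follows.

**Corollary 3.2 (No Moments, No Dimension).** *Let $\mu,\nu$ be arbitrary laws on $\mathbb R^d$, and choose $r>0$ so that both give mass at most $\delta/9$ to $\{\|z\|>r\}$. If $\min\{m,m'\}\ge\delta^{-1}\log(4/\bar\delta)$, then $\Delta\le2r\kappa\,a_{m,m'}$ with probability at least $1-\bar\delta$.*

### 3.2 Theoretical Properties of the ABI Posterior

Let the parameter $\Theta$ take values in a Polish set $\Omega\subseteq\mathbb R^d$. Let $\pi_x$ be a regular conditional law of $\Theta$ given the data $X=x$, and write $\pi^*=\pi_{x^*}$ for the posterior at the observation $x^*$. The oracle ABI posterior is

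$$
\pi^{(\epsilon)}=\mathbb P(\Theta\in\cdot\mid X\in A_\epsilon),\qquad A_\epsilon=\{x:\mathsf{MSW}_p(\pi_x,\pi^*)\le\epsilon\}.
$$

Here, as in the original statement, the definition presupposes $\mathbb P(X\in A_\epsilon)>0$.

Weak convergence in $\mathcal P_p$ means weak convergence together with convergence of $p$-th moments. The moment condition may equivalently be replaced by uniform integrability, so the choice of norm is immaterial (Villani, 2009, Definition 6.8).

**Theorem 3.3 (Convergence of the Oracle Posterior).** *If $\pi^*\in\mathcal P_p(\Omega)$, then $\pi^{(\epsilon)}$ converges to $\pi^*$ weakly in $\mathcal P_p(\Omega)$ as $\epsilon\downarrow0$.*

This contains Theorem 3.5 of Lu and Wong. Their hypotheses include $f_X(x^*)>0$ and $\sup_x\int\|\theta\|_p^p f_{\Theta,X}(\theta,x)\,d\theta<\infty$ for the marginal and joint densities, and these imply $\pi^*\in\mathcal P_p(\Omega)$.

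**Remark 3.2.** The original proof uses convexity of $\mathsf{MSW}_p(\cdot,\pi^*)$ under mixtures, which can fail for $p>1$. In $\mathbb R^2$, the point masses at $e_1$ and $e_2$ both lie at distance $\lambda/2+(1-\lambda)c$ from the point mass at the origin, where $c^p=\int|\varphi_1|^p\,d\sigma$. Their equal mixture lies at the larger distance $\lambda2^{-1/p}+(1-\lambda)c$. Our proof averages integrals of test functions instead, and so applies to every $p\ge1$.

## 4 Discussion

The rate of the trimmed MSW distance rests on two facts: few observations lie outside a fixed window, and an empirical frequency has variance at most $1/(4m)$. Neither depends on how directions are chosen. Theorem 3.1 therefore holds, with the same proof, when $\sigma$ is replaced by any fixed probability measure on the sphere. By conditioning, this includes Monte Carlo directions drawn independently of the samples.

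Like the original theorems, our results concern empirical measures and the oracle posterior. They do not address the error of the learned quantile network.

## Appendix A: Proofs and Technical Results

### A.1 Proof of Lemma 2.1

Let $F_\varphi$ and $\widehat F_\varphi$ be the distribution functions of $\mu_\varphi$ and $(\widehat\mu_m)_\varphi$. Whether or not confinement holds, define

$$
D=\frac1{2r}\int\!\!\int_{-r}^r\big|\widehat F_\varphi(t)-F_\varphi(t)\big|\,dt\,d\rho(\varphi).
$$

Each $\widehat F_\varphi(t)$ has mean $F_\varphi(t)$ and variance at most $1/(4m)$, so $\mathbb ED\le1/(2\sqrt m)$. Changing one observation changes each $\widehat F_\varphi(t)$, and hence $D$, by at most $1/m$. By (1.3), outside an event of probability at most $\bar\delta/8$,

$$
D\le\frac1{2\sqrt m}+\sqrt{\frac{\log(8/\bar\delta)}{2m}}\le\sqrt{\frac{\log(16/\bar\delta)}m}. \tag{A.1}
$$

The last step uses $(x+y)^2\le2x^2+2y^2$ and $1/2<\log2$.

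Now suppose that confinement holds. For $x,y\in[-r,r]$,

$$
|x-y|^p\le(2r)^{p-1}|x-y|=(2r)^{p-1}\int_{-r}^r\big|\mathbf 1\{x\le t\}-\mathbf 1\{y\le t\}\big|\,dt.
$$

Take $x=\widehat F_\varphi^{-1}(\tau)$ and $y=F_\varphi^{-1}(\tau)$, with $\tau\in[\delta,1-\delta]$. By (1.1), the integrand vanishes unless $\tau$ lies between $\widehat F_\varphi(t)$ and $F_\varphi(t)$. Integrating over $\tau$ and $\varphi$ therefore gives

$$
(1-2\delta)\,SW_{p,\delta}^p(\widehat\mu_m,\mu;\rho)\le(2r)^pD.
$$

Together with (A.1), this proves the lemma. $\square$

### A.2 Proof of Theorem 3.1

If $s=0$, both laws are the point mass at the origin and $\Delta=0$. Assume $s>0$, and consider the sample from $\mu$.

**Error from the Marginal Component.** Take $r=R_{\max}/2$. By Markov's inequality, each $\mu_j$ is $(M_{\mu,p}/\delta)^{1/p}$-confined. The definition of $R_{\max}$ then gives

$$
-r\le F_{\mu_j}^{-1}(\delta)-\varepsilon_{m,\delta}(\mu_j),\qquad r\ge F_{\mu_j}^{-1}(1-\delta)+\varepsilon_{m,1-\delta}(\mu_j).
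$$

By (3.2), each of the $2d$ half-spaces $\{\pm z_j>r\}$ has $\mu$-mass at most $\delta-h_m$. By (1.3), the probability that at least one of them has empirical mass $\delta$ or more is at most $2d\,e^{-2mh_m^2}=\bar\delta/16$. Otherwise, all coordinate marginals of $\mu$ and $\widehat\mu_m$ are $r$-confined. Lemma 2.1 yields

$$
SW_{p,\delta}(\widehat\mu_m,\mu;\rho_0)\le R_{\max}\,\kappa\,m^{-1/(2p)} \tag{A.2}
$$

outside an event of probability at most $\bar\delta/16+\bar\delta/8<\bar\delta/4$.

**Error from the Sliced Component.** Take $r=3s/\sqrt\delta$, so that $q=\mu(\|z\|>r)\le\delta/9$ by Markov's inequality. The number $N$ of observations with norm greater than $r$ is binomial with parameters $m$ and $q$. Since $e^2-1<9$,

$$
\mathbb P(N\ge m\delta)\le e^{-2m\delta}\,\mathbb Ee^{2N}\le e^{-2m\delta}(1+9q)^m\le e^{-m\delta}. \tag{A.3}
$$

By $\delta>2\delta^2$ and (3.1), the right side is at most $\bar\delta/32$. If $N<m\delta$, then every projection of $\mu$ and of $\widehat\mu_m$ is $r$-confined, because $|\varphi^\top z|\le\|z\|$. Lemma 2.1 yields

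$$
SW_{p,\delta}(\widehat\mu_m,\mu;\sigma)\le\frac{6s}{\sqrt\delta}\,\kappa\,m^{-1/(2p)} \tag{A.4}
$$

outside an event of probability at most $\bar\delta/32+\bar\delta/8<\bar\delta/4$.

**Combining the Components.** With probability at least $1-\bar\delta$, the bounds (A.2), (A.4) and their counterparts for $\nu$ all hold. The triangle inequality gives

$$
\Delta\le\mathsf{MSW}_{p,\delta}(\widehat\mu_m,\mu)+\mathsf{MSW}_{p,\delta}(\widehat\nu_{m'},\nu), \tag{A.5}
$$

and (3.3) follows from (1.2).

To deduce (3.4), compare the two bounds term by term. For the first term, use $p,d\ge1$. For the second, note that $1\le\log(16/\bar\delta)\le3+1/\bar\delta\le4/\bar\delta^2$, so that $\kappa\le2(1-2\delta)^{-1/p}/\bar\delta$. $\square$

### A.3 Proof of Corollary 3.2

Inequality (A.3) uses only $q\le\delta/9$. Thus all projections of $\mu$ and $\widehat\mu_m$ are $r$-confined, except with probability at most $e^{-m\delta}\le\bar\delta/4$. Apply Lemma 2.1 with this $r$ to both $\rho_0$ and $\sigma$. By (1.2),

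$$
\mathsf{MSW}_{p,\delta}(\widehat\mu_m,\mu)\le2r\kappa\,m^{-1/(2p)}
$$

except with probability at most $\bar\delta/2$. Repeat for $\nu$ and use (A.5). $\square$

### A.4 Proof of Theorem 3.3

By the tower property, every bounded or nonnegative measurable $f$ satisfies

$$
\int f\,d\pi^{(\epsilon)}=\mathbb E\Big[\int f\,d\pi_X\,\Big|\,X\in A_\epsilon\Big]. \tag{A.6}
$$

**Moments from the Marginal Component.** The $L^p$ norm of a real random variable equals that of its quantile function. Hence, for $x\in A_\epsilon$,

$$
\Big|\,\|\theta_j\|_{L^p(\pi_x)}-\|\theta_j\|_{L^p(\pi^*)}\Big|\le W_p\big((\pi_x)_j,\pi^*_j\big)\le d\epsilon/\lambda.
$$

By (A.6) with $f=|\theta_j|^p$, the number $\|\theta_j\|_{L^p(\pi^{(\epsilon)})}$ also lies within $d\epsilon/\lambda$ of $\|\theta_j\|_{L^p(\pi^*)}$. Thus $\pi^{(\epsilon)}\in\mathcal P_p(\Omega)$ and $\int\|\theta\|_p^p\,d\pi^{(\epsilon)}\to\int\|\theta\|_p^p\,d\pi^*$.

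**Weak Convergence from the Sliced Component.** Let $f\in C_c^\infty(\mathbb R^d)$. Fourier inversion in polar coordinates gives

$$
f(\theta)=\int\!\!\int_0^\infty e^{iu\varphi^\top\theta}g(u\varphi)\,u^{d-1}\,du\,d\sigma(\varphi),
$$

where $g$ is a constant multiple of the Fourier transform of $f$. Since $g$ decays faster than every power,

$$
C_f=\sup_\varphi\int_0^\infty|g(u\varphi)|\,u^d\,du<\infty.
$$

The map $t\mapsto e^{iut}$ is $u$-Lipschitz. Coupling two laws $\alpha,\beta$ through their quantile functions shows that its integrals against them differ by at most $uW_1(\alpha,\beta)\le uW_p(\alpha,\beta)$. For $x\in A_\epsilon$, Fubini's theorem and Jensen's inequality now give

$$
\Big|\int f\,d\pi_x-\int f\,d\pi^*\Big|\le C_f\int W_p\big((\pi_x)_\varphi,\pi^*_\varphi\big)\,d\sigma(\varphi)\le\frac{C_f\,\epsilon}{1-\lambda}.
$$

By (A.6), $\big|\int f\,d\pi^{(\epsilon)}-\int f\,d\pi^*\big|\le C_f\,\epsilon/(1-\lambda)$ as well.

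Because $\pi^*$ is a probability measure, convergence against all $f\in C_c^\infty(\mathbb R^d)$ implies weak convergence on $\mathbb R^d$. All the measures are carried by $\Omega$, so the portmanteau theorem gives weak convergence on $\Omega$. Together with the convergence of moments, this proves the theorem. $\square$
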